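# Method of Successive Approximations with Small Noise: Exact Rate and Exponential Slowdown at Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Successive Approximations (MSA) solves a stochastic control problem by iterating its optimality conditions. The known contraction constant of MSA is unaffected by additive noise. We show that its true rate can depend on the noise in a singular way. We treat smooth data with bounded derivatives, a drift $f(x)+a$, a quadratic control cost and a noise $\sigma\,dW$. First, we prove that the spectrum of the linearized MSA is an interval $[\lambda_-,\lambda_+]$ with $\lambda_+<1$, and that it determines the exact local rate. Second, we prove that $1-\lambda_+\le e^{-c/\sigma^2}$ for small $\sigma$, whatever the initial state, if the noiseless problem has exactly two optimal trajectories from some point. Third, in dimension one, with second derivatives vanishing at infinity, we compute the limit of $-\sigma^2\log(1-\lambda_+)$. For a single shock curve, it is $(7-\sqrt{17})/16$ times the time integral of the squared jump in the gradient of the noiseless value function.

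## I. Introduction

Stochastic control problems usually have to be solved numerically, and MSA is one of the simplest available methods [3]. It alternates between the state equation, the adjoint equation and the minimization of the Hamiltonian.

Smith and Bullo [2] proved that deterministic MSA is a contraction when the horizon is short or the dynamics are strongly contracting. Taoufik and Missaoui [1] extended this to diffusions. Outside these regimes, descent and convergence results are available for penalized or damped versions of MSA [4], [5], [6]. A related feedback method converges linearly under smallness or dissipativity conditions [7]. These works give sufficient conditions and upper bounds on the error. To our knowledge, the exact rate of stochastic MSA and its dependence on the noise have not been determined.

The constant in [1] involves the diffusion coefficient only through its Lipschitz constant, so it is the same with and without additive noise. This suggests a question: *does MSA with a small additive noise converge about as fast as it does without noise?*

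We show that it need not, and we identify the obstruction. We work with smooth data with bounded derivatives, a drift $f(x)+a$, a quadratic control cost and a noise $\sigma\,dW$. A *shock* is a point $(t,x)$ from which the noiseless problem has several optimal trajectories. Our results are the following.

1. The linearization of MSA at the optimal control has spectrum $[\lambda_-,\lambda_+]$, with $\lambda_+<1$. When MSA, or a damped version of it, has a linearization of norm less than one, that norm is its exact local rate (Theorems III.2, IV.1 and VI.1).
2. In any dimension, a shock with exactly two optimal trajectories forces $1-\lambda_+\le e^{-c/\sigma^2}$ for small $\sigma$. The shock may be unreachable without noise. Prescribed damping or momentum cannot remove the exponential loss (Theorem VI.2 and Corollary VI.3).
3. In dimension one, if the second derivatives of the data vanish at infinity, then $1-\lambda_+=e^{-(\Lambda+o(1))/\sigma^2}$. The constant $\Lambda$ is given by a variational formula, and it is positive exactly when there is a shock at a positive time (Theorem VI.2).

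Section VI-C gives an example in which noiseless MSA terminates in one step, while the rate with noise is $1-e^{-(\Lambda+o(1))/\sigma^2}$ with $\Lambda>0$. These results concern contraction constants and asymptotic rates. They do not give the number of iterations needed to reach a fixed moderate accuracy.

Several ingredients are known. The logarithmic transformation [10], the completion of squares [12] and Ostrowski's local convergence argument [15] are classical. Covariance formulas are used in [13] to bound the derivative of an optimally controlled flow from above. The motion of particles along shocks by viscous approximation is studied in [14], and ground state eigenvalues appear in small noise estimates near a singular drift in [16].

## II. Preliminaries

### A. Notations

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|\cdot\|$ for operator norms. Let $W$ be an $n$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$, and let $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.

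For a progressively measurable process $v$, we set
$$\|v\|_{\mathcal H}^2:=\mathbb E\int_0^T|v_t|^2dt,\qquad \|v\|_{\mathcal A}^2:=\operatorname*{ess\,sup}_t\mathbb E|v_t|^2,\qquad \|v\|_\infty:=\operatorname*{ess\,sup}_{t,\omega}|v_t|.$$
The second norm is the one used in [1]. The first defines a Hilbert space $\mathcal H$, in which bounded processes are dense. We have $\|v\|_{\mathcal H}\le\sqrt T\|v\|_{\mathcal A}\le\sqrt T\|v\|_\infty$.

Constants $C$ and terms $O(1)$ never depend on $\sigma$ or on the initial state.

### B. Some tools

Let $\mathcal C$ be the space of continuous paths $w:[0,T]\to\mathbb R^n$ with $w_0=0$, with the uniform norm. Put $\mathcal S(w):=\frac12\int_0^T|\dot w|^2dt$ for $w\in H^1$, and $\mathcal S(w):=+\infty$ otherwise.

**Theorem II.1 (Schilder and Varadhan, see [8]).** The laws of $\sigma W$ satisfy a large deviation principle on $\mathcal C$, with speed $\sigma^{-2}$ and good rate function $\mathcal S$.

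Consequently, let $G$ be continuous with at most linear growth on $Z\times\mathcal C$, where $Z$ is a closed subset of a Euclidean space. If $z_j\to z$ and $\sigma_j\to0$, then
$$-\sigma_j^2\log\mathbb E\,e^{-G(z_j,\sigma_jW)/\sigma_j^2}\to\min\,\{G(z,\cdot)+\mathcal S\}.$$
Under the probability measures with densities proportional to $e^{-G(z_j,\sigma_jW)/\sigma_j^2}$, the distance from $\sigma_jW$ to the compact set of minimizers tends to zero in probability.

**Theorem II.2 (Chebyshev, see [9]).** If a real polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $[-1,1]$, then $|p(1+x)|\le e^{k\sqrt{2x}}$ for all $x\ge0$.

### C. Stochastic optimal control problem

For $0<\sigma\le1$, we consider the state equation and the cost
$$dX_t=(f(X_t)+\alpha_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0\in\mathbb R^n,$$
$$J(\alpha)=\mathbb E\Big[\int_0^T\big(\tfrac12|\alpha_t|^2+\varphi(X_t)\big)dt+\psi(X_T)\Big].$$
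The following assumption holds throughout the paper.

**Assumption II.3.** The functions $f,\varphi,\psi$ are smooth, and each of their derivatives of order at least one is bounded.

For $w\in\mathcal C$, solve $x_r=x+\int_t^rf(x_\tau)d\tau+w_r-w_t$ and put
$$\Xi(t,x,w):=\psi(x_T)+\int_t^T\varphi(x_r)\,dr.$$
By Gronwall's lemma, $\Xi$ is uniformly Lipschitz in $w$, and its derivatives in $x$ are continuous and bounded. Let $M_Y:=\sup|\nabla_x\Xi|$. Admissible controls are the progressively measurable processes with values in the closed ball $A$ of radius $M_Y+1$.

By the logarithmic transformation [10], the function
$$u^\sigma(t,x):=-\sigma^2\log\mathbb E\,e^{-\Xi(t,x,\sigma W)/\sigma^2}$$
is a smooth solution of
$$\partial_tu+\tfrac{\sigma^2}2\Delta u+\langle f,\nabla u\rangle-\tfrac12|\nabla u|^2+\varphi=0,\qquad u(T,\cdot)=\psi.\tag{1}$$
For fixed $\sigma$, its derivatives in $x$ are bounded.

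Let $\nu^\sigma_{t,x}$ be the law of $\nabla_x\Xi(t,x,\sigma W)$ under the probability with density proportional to $e^{-\Xi/\sigma^2}$. Differentiating under the expectation gives
$$\nabla u^\sigma=\int p\,\nu^\sigma_{t,x}(dp),\qquad D^2u^\sigma=O(1)-\sigma^{-2}\operatorname{Cov}(\nu^\sigma_{t,x}).\tag{2}$$
In particular,
$$|\nabla u^\sigma|\le M_Y,\qquad -C\sigma^{-2}I\le D^2u^\sigma\le CI.\tag{3}$$

Itô's formula gives $J(\alpha)=u^\sigma(0,x_0)+\frac12\|\alpha+\nabla u^\sigma(\cdot,X)\|^2_{\mathcal H}$. The unique optimal control is therefore $\alpha^*_t=-\nabla u^\sigma(t,X^*_t)$, where $X^*$ starts at $x_0$ and solves
$$dX_t=\big(f(X_t)-\nabla u^\sigma(t,X_t)\big)dt+\sigma\,dW_t.\tag{4}$$

**The noiseless problem.** Its value function is $u^0(t,x)=\min\{\Xi(t,x,\cdot)+\mathcal S\}$, which is locally Lipschitz. Let $\mathcal P(t,x)$ be the set of vectors $\nabla_x\Xi(t,x,w)$, where $w$ ranges over the minimizers.

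We recall some standard facts [11]. By Pontryagin's principle, an optimal trajectory and its costate solve
$$\dot x=f(x)-p,\qquad \dot p=-Df(x)^\top p-\nabla\varphi(x),$$
and $\mathcal P(t,x)$ is the set of initial costates. Thus the optimal trajectories from $(t,x)$ correspond one-to-one to the elements of $\mathcal P(t,x)$. The graph of $\mathcal P$ is closed. Using the same control from a different initial state gives
$$u^0(t,x')\le u^0(t,x)+\langle p,x'-x\rangle+C|x'-x|^2\quad\text{for }p\in\operatorname{conv}\mathcal P(t,x).\tag{5}$$

**Definition II.4.** A point $(t,x)$ is a *shock* if $\mathcal P(t,x)$ has at least two elements. It is a *simple shock* if $\mathcal P(t,x)$ has exactly two.

**Lemma II.5.** As $\sigma\to0$, $u^\sigma\to u^0$ locally uniformly. If $(t_j,x_j,\sigma_j)\to(t,x,0)$, every weak limit point of $\nu^{\sigma_j}_{t_j,x_j}$ is carried by $\mathcal P(t,x)$.

**Proof.** Apply Theorem II.1 to $G=\Xi$, and use the continuity of $\nabla_x\Xi$. ∎

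### D. The method of successive approximations

Given a control $\alpha$ with state $X$, the adjoint equation is
$$dY_t=-\big(Df(X_t)^\top Y_t+\nabla\varphi(X_t)\big)dt+Z_t\,dW_t,\qquad Y_T=\nabla\psi(X_T).\tag{6}$$
Its solution is $Y_t=\mathbb E_t\,y_t$, where $y_t:=\nabla_x\Xi(t,X_t,\sigma W+\int_0^\cdot\alpha)$. Hence $|Y_t|\le M_Y$, and minimizing the Hamiltonian over $A$ gives
$$\operatorname{MSA}(\alpha)=-Y.$$
Differentiating (1) shows that $\nabla u^\sigma(t,X_t)$ solves (6) along any solution of (4), with $Z_t=\sigma D^2u^\sigma(t,X_t)$. So $\alpha^*$ is a fixed point of MSA.

We study the iteration
$$\alpha^{k+1}=(1-\theta)\alpha^k+\theta\operatorname{MSA}(\alpha^k),\qquad 0<\theta\le1.\tag{7}$$
The case $\theta=1$ is MSA. For our problems, the modified MSA of [4], [5] is (7) with $\theta<1$.

## III. Spectrum of the linearized MSA

For $v\in\mathcal H$, let $\xi^v$ solve $\dot\xi=Df(X^*)\xi+v$ with $\xi_0=0$. Put $Q_t:=D^2u^\sigma(t,X^*_t)$.

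**Lemma III.1.** There is a random matrix kernel $K(t,s)=K(s,t)^\top$, with $\|K(t,s)\|\le C$, such that
$$(Sv)_t:=-\mathbb E_t\int_0^TK(t,s)v_s\,ds\tag{8}$$
defines a self-adjoint operator on $\mathcal H$ with the following properties. If $\alpha^*+v$ is admissible, then
$$\|\operatorname{MSA}(\alpha^*+v)-\alpha^*-Sv\|_\infty\le C\|v\|_\infty^2.\tag{9}$$
For every $v\in\mathcal H$,
$$\langle v,(I-S)v\rangle_{\mathcal H}=\|v+Q\xi^v\|^2_{\mathcal H}.\tag{10}$$

**Proof.** Fix $\omega$ and regard $\Xi(0,x_0,\sigma W+\int_0^\cdot\alpha)$ as a function of $\alpha\in L^1(0,T)$. By Gronwall's lemma, its first three derivatives are multilinear forms on $L^1$ with norm at most $C$. The first derivative is represented by $y$. Let $K$ be the kernel of the second derivative at $\alpha^*$.

Taylor's formula for $y$, followed by conditioning, gives (9). The symmetry of $K$ makes $S$ self-adjoint.

Writing out the second derivative, with $\xi=\xi^v$, gives
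$$-\langle v,Sv\rangle_{\mathcal H}=\mathbb E\Big[\langle\xi_T,D^2\psi(X_T^*)\xi_T\rangle+\int_0^T\langle\xi_t,H_t\xi_t\rangle dt\Big],\tag{11}$$
where $H_t:=D^2\varphi(X_t^*)+\sum_iY^i_tD^2f_i(X^*_t)$. Here we replaced $y_t$ by $Y_t$, which is allowed because $\xi$ is adapted.

Differentiating (1) twice shows that the drift of $Q$ is $Q^2-Df^\top Q-Q\,Df-H$. The drift of $\langle\xi,Q\xi\rangle$ is therefore
$$|Q\xi|^2+2\langle Q\xi,v\rangle-\langle\xi,H\xi\rangle.$$
Since $Q_T=D^2\psi(X_T^*)$, taking expectations gives (10) for bounded $v$. The general case follows by density. ∎

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest points of the spectrum of $S$. For deterministic problems and controls, the corresponding operator has a bounded kernel and is compact. Here the conditional expectation in (8) produces an interval of spectrum.

**Theorem III.2.** The spectrum of $S$ is the whole interval $[\lambda_-,\lambda_+]$, and it contains $0$.

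**Proof.** By (8), $\mathbb E|(Sv)_t|^2\le C\|v\|^2_{\mathcal H}$. For a time interval $U$, it follows that $\|S1_U\|=\|1_US\|\le C|U|^{1/2}$. Hence $0$ is in the spectrum, and $S^{(t)}:=1_{[t,T]}S1_{[t,T]}$ is norm continuous in $t$. The top of the spectrum of $S^{(t)}$ thus moves continuously from $\lambda_+$ to $0$.

Let $0<\lambda<\lambda_+$ and $\varepsilon>0$. There exist $t\in(0,T)$ and a unit vector $v$, vanishing before $t$, such that $\|S^{(t)}v-\lambda v\|_{\mathcal H}\le\varepsilon$. Put $\chi_\delta:=\operatorname{sign}(W^1_t-W^1_{t-\delta})$. On $[t,T]$ we have $S(\chi_\delta v)=\chi_\delta Sv$.

For $s<t$, put $V_s:=\mathbb E_t\int_t^TK(s,r)v_r\,dr$. If $s<t-\delta$, then
$$S(\chi_\delta v)_s=-\mathbb E_s\big[\chi_\delta(V_s-\mathbb E_{t-\delta}V_s)\big].$$
This tends to zero in $L^2$ as $\delta\to0$, because the filtration is left continuous. By dominated convergence in $s$, we get $\|(S-\lambda)(\chi_\delta v)\|_{\mathcal H}\le2\varepsilon$ for small $\delta$. So $\lambda$ is in the spectrum. The same argument applies to $-S$. ∎

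## IV. Stability of the optimal state process

The analysis in [1] rests on the mean square stability of the state with the control held fixed. We show that the gap $1-\lambda_+$ is determined, up to powers of $\sigma$, by the mean square stability of the optimal feedback system.

Let $X^{s,x}$ solve (4) from $x$ at time $s$. Its derivative $\Phi^{s,x}_t$ with respect to $x$ solves
$$\dot\Phi_t=(Df-D^2u^\sigma)(t,X^{s,x}_t)\,\Phi_t,\qquad\Phi_s=I.$$
Put
$$\Gamma_\sigma(s):=\sup_x\mathbb E\|\Phi^{s,x}_T\|^2,\qquad\Gamma_\sigma:=\sup_{0\le s\le T}\Gamma_\sigma(s)\ge1.$$
By (3), for $s\le t\le T$,
$$\|\Phi_t^{s,x}\|\le e^{C(t-s)/\sigma^2},\qquad\|(\Phi^{s,x}_t)^{-1}\|\le C,\qquad\|\Phi^{s,x}_t\|\le C\|\Phi^{s,x}_T\|.\tag{12}$$
The Markov property then gives
$$\Gamma_\sigma(s)\le e^{C(t-s)/\sigma^2}\,\Gamma_\sigma(t).\tag{13}$$

**Theorem IV.1.** We have
$$C^{-1}\sigma^4\le(1-\lambda_+)\,\Gamma_\sigma\le C\sigma^{-2}.$$
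In particular, $1-\lambda_+\ge e^{-C/\sigma^2}>0$.

**Proof.** Write $\Phi_{s,t}:=\Phi_t^{s,X^*_s}$. For $v\in\mathcal H$, put $\zeta:=v+Q\xi^v$. Then $\xi^v_t=\int_0^t\Phi_{s,t}\zeta_s\,ds$. By (12) and the Markov property, $\mathbb E|\xi^v_t|^2\le C\Gamma_\sigma\|\zeta\|^2_{\mathcal H}$. Since $v=\zeta-Q\xi^v$, we obtain
$$\|v\|^2_{\mathcal H}\le C\sigma^{-4}\Gamma_\sigma\|\zeta\|^2_{\mathcal H}.$$
With (10), this proves the lower bound.

For the upper bound, fix $0<s\le T-\sigma^2$, a unit vector $e$ and an event $E\in\mathcal F_s$. Choose $v$, vanishing before $s$, so that
$$\xi^v_t=1_E\min(t-s,\sigma^2)\,\Phi_{s,t}e\qquad(t\ge s).$$
Then $\zeta_t=1_E1_{[s,s+\sigma^2]}(t)\Phi_{s,t}e$, so $\|\zeta\|^2_{\mathcal H}\le C\sigma^2\mathbb P(E)$ by (12). Since $\mathbb E|\xi^v_T|^2\le C\|v\|^2_{\mathcal H}$, identity (10) gives
$$(1-\lambda_+)\,\sigma^4\,\mathbb E\big[1_E|\Phi_{s,T}e|^2\big]\le C\sigma^2\,\mathbb P(E).$$

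By Girsanov's theorem, $X^*_s$ has full support. Take $E=\{|X^*_s-x|<\delta\}$, let $\delta\to0$, and sum over $e$ in an orthonormal basis. By continuity in $x$, we get $(1-\lambda_+)\Gamma_\sigma(s)\le C\sigma^{-2}$.

For $s>T-\sigma^2$, we have $\Gamma_\sigma(s)\le C$ and $1-\lambda_+\le1$. The case $s=0$ follows from (13). ∎

## V. Instability at shocks

### A. A simple shock in any dimension

**Theorem V.1.** If the noiseless problem has a simple shock, then $\liminf_{\sigma\to0}\sigma^2\log\Gamma_\sigma>0$.

**Proof.** Write $\mathcal P(s,\bar x)=\{\bar p\pm me\}$, with $s<T$, $m>0$ and $|e|=1$. In this proof $C$ may depend on $m$. Put
$$z(t,x):=\langle\nabla u^\sigma(t,x)-\bar p,e\rangle/m.$$
Fix a small $\varepsilon>0$. By (2) and Lemma II.5, there is $\eta>0$ such that
$$\big\|\sigma^2D^2u^\sigma+m^2(1-z^2)ee^\top\big\|\le\varepsilon\tag{14}$$
whenever $|t-s|$, $|x-\bar x|$ and $\sigma$ are at most $\eta$. We also take $\sigma^2\le\varepsilon$.

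By (5), the function $\ell\mapsto u^0(s,\bar x+\ell e)-\ell\langle\bar p,e\rangle$ has a strict local maximum at $0$. Since $u^\sigma\to u^0$ locally uniformly, there are points $x^\sigma\to\bar x$ with $z(s,x^\sigma)=0$. Put
$$X:=X^{s,x^\sigma},\qquad z_t:=z(t,X_t),\qquad b_t:=\tfrac9{10}-z_t^2,\qquad\xi_t:=\Phi^{s,x^\sigma}_te,\qquad\xi^e_t:=\langle\xi_t,e\rangle.$$
For $0<h<\min(\eta,T-s)$, let $\tau$ be the first time at which $b_t=0$, or $|X_t-\bar x|=\eta$, or $t=s+h$.

Before $\tau$, we have $1-z_t^2\ge1/10$ and
$$\dot\xi=\frac{m^2}{\sigma^2}\big((1-z^2)ee^\top+O(\varepsilon)\big)\xi.$$
For small $\varepsilon$, the derivative of $\xi^e-|\xi-\xi^ee|$ is positive whenever this quantity vanishes. Hence $\xi$ stays in the cone $|\xi-\xi^ee|\le\xi^e$, and
$$\dot\xi^e\ge\frac{m^2}{\sigma^2}(1-z^2-C\varepsilon)\,\xi^e.$$
By (6) and (14), $z_t$ has bounded drift, and its quadratic variation grows at the rate $m^2\sigma^{-2}((1-z^2)^2+O(\varepsilon))$.

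Apply Itô's formula to $V:=b^{3/2}(\xi^e)^2$. Its drift, divided by $m^2\sigma^{-2}V$, is at least
$$(1-z^2)^2\Big(\frac{3z^2}{2b^2}-\frac3{2b}\Big)+2(1-z^2)-\frac{C\varepsilon}{b^2}.$$
With $a:=(1-z^2)/b=1+1/(10b)$, this is at least
$$\tfrac12(1-z^2)+\tfrac32z^2a^2-\tfrac3{20}a-C\varepsilon a^2.$$
The first two terms add up to at least $a^2/4$. This is clear if $z^2\ge1/6$. Otherwise $a<8/7$ and $\frac12(1-z^2)>5/12>a^2/4$. For small $\varepsilon$, the whole expression is thus at least $1/20$.

It follows that $e^{-m^2(t-s)/(20\sigma^2)}V_t$, stopped at $\tau$, is a bounded submartingale. Since $V$ vanishes when $b=0$, (12) gives
$$(9/10)^{3/2}\le e^{-m^2h/(20\sigma^2)}\,\mathbb E|\xi_{s+h}|^2+e^{Ch/\sigma^2}\,\mathbb P\Big(\sup_{[s,s+h]}|X-\bar x|\ge\eta\Big).$$
For small $h$ and $\sigma$, the last probability is at most $4n\exp(-\eta^2/(8nh\sigma^2))$. Fix $h$ so small that the last term tends to zero with $\sigma$. Since $\mathbb E|\xi_{s+h}|^2\le C\Gamma_\sigma$, the lower limit is at least $m^2h/20$. ∎

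### B. The exact exponent

For the upper bound below, we add the following assumption.

**Assumption V.2.** The second derivatives of $f$, $\varphi$ and $\psi$ tend to zero as $|x|\to\infty$.

Define
$$\beta:=\frac{1+\sqrt{17}}2,\qquad\kappa:=2-\frac\beta2=\frac{7-\sqrt{17}}4,$$
so that $\beta^2-\beta=4$.

Let $\gamma\in H^1([s,T];\mathbb R^n)$ and put $c_t:=f(\gamma_t)-\dot\gamma_t$. Let $\bar p_t$ be the projection of $c_t$ onto $\operatorname{conv}\mathcal P(t,\gamma_t)$, and put
$$r_t:=\operatorname{dist}(c_t,\mathcal P(t,\gamma_t)),\qquad d_t:=\bar p_t-c_t.$$
These functions are measurable because the graph of $\mathcal P$ is closed. Define
$$I(\gamma):=\int_s^T\Big(\kappa r_t^2-\big(\kappa+\tfrac12\big)|d_t|^2\Big)dt,\qquad\Lambda:=\sup_{0\le s<T}\ \sup_\gamma I(\gamma).\tag{15}$$
Optimal trajectories have $I=0$, so $\Lambda\ge0$. The constant $\Lambda$ depends only on the noiseless problem, and not on $x_0$.

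**Theorem V.3.**

1. Under Assumption V.2, $\limsup_{\sigma\to0}\sigma^2\log\Gamma_\sigma\le\Lambda$.
2. If $n=1$, then $\liminf_{\sigma\to0}\sigma^2\log\Gamma_\sigma\ge\Lambda$.

The proof uses two lemmas. The first says that, along any path, the optimal costates lie on a sphere centered at $c_t$.

**Lemma V.4.** For almost every $t$, every $p\in\mathcal P(t,\gamma_t)$ satisfies $|p-c_t|=r_t$, and
$$\frac d{dt}u^0(t,\gamma_t)+\varphi(\gamma_t)=\tfrac12\big(r_t^2-|c_t|^2\big).\tag{16}$$

**Proof.** Fix $t\in(s,T)$ at which $\gamma$ and $u^0(\cdot,\gamma)$ are differentiable, and fix $p\in\mathcal P(t,\gamma_t)$. Extend the corresponding optimal control continuously to earlier times, and let $g(t',x')$ be its cost from $(t',x')$.

The function $g$ is $C^1$, it lies above $u^0$, and it touches $u^0$ at $(t,\gamma_t)$. At that point,
$$\nabla g=p,\qquad\partial_tg=\tfrac12|p|^2-\langle p,f\rangle-\varphi.$$
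The derivatives of $g$ and $u^0$ along $\gamma$ must agree. So the left side of (16) equals $\frac12(|p-c_t|^2-|c_t|^2)$. That side does not depend on $p$, which proves both claims. ∎

**Remark V.5.** When $n=1$, Lemma V.4 leaves two cases for almost every $t$.

- If $(t,\gamma_t)$ is not a shock, then $\mathcal P=\{c_t+d_t\}$, and the integrand in (15) is $-\frac12|d_t|^2$.
- If it is a shock, then $\mathcal P=\{c_t\pm r_t\}$ and $d_t=0$, and the integrand is $\frac\kappa4(\operatorname{diam}\mathcal P)^2$.

In the second case, $\operatorname{diam}\mathcal P$ is the jump of $\partial_xu^0$.

The second lemma removes the rapidly varying part of $(\det\Phi)^2$ by a change of measure.

**Lemma V.6.** Let $X=X^{s,x}$ and $Y_t=\nabla u^\sigma(t,X_t)$. For a deterministic $k\in L^2([s,T];\mathbb R^n)$, put
$$\mathcal E_k:=\exp\Big(\frac\beta\sigma\int_s^T\langle Y-k,dW\rangle-\frac{\beta^2}{2\sigma^2}\int_s^T|Y-k|^2dt\Big).$$
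Then $\mathbb E\,\mathcal E_k=1$ and
$$(\det\Phi^{s,x}_T)^2=\mathcal E_k\exp\big(\sigma^{-2}F_k+O(1)\big),\tag{17}$$
where
$$F_k:=2\int_s^T\!\!\int|p-k_t|^2\,\nu^\sigma_{t,X_t}(dp)\,dt-\beta B_k,$$
$$B_k:=\psi(X_T)-u^\sigma(s,x)+\int_s^T\big(\varphi(X)-\tfrac12|k|^2\big)dt-\int_s^T\langle k,dX-f(X)dt\rangle.$$

**Proof.** Novikov's condition holds because $Y$ is bounded. By (1) and (4),
$$\sigma\langle Y,dW\rangle=du^\sigma(t,X_t)+\big(\varphi+\tfrac12|Y|^2\big)dt,\qquad\sigma\,dW=dX-f\,dt+Y\,dt.$$
Hence $\sigma\int\langle Y-k,dW\rangle=B_k+\frac12\int|Y-k|^2dt$. Since $\beta^2-\beta=4$, we obtain
$$\sigma^2\log\mathcal E_k=\beta B_k-2\int_s^T|Y-k|^2dt.$$
On the other hand, Liouville's formula and (2) give
$$\log\det\Phi^{s,x}_T=O(1)+\sigma^{-2}\int_s^T\operatorname{Tr}\operatorname{Cov}(\nu^\sigma_{t,X_t})\,dt.$$
Finally, $\operatorname{Tr}\operatorname{Cov}(\nu)+|Y-k|^2=\int|p-k|^2d\nu$, because $Y$ is the mean of $\nu$. ∎

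**Proof (Theorem V.3).**

*Step 1: the choice of $k$.* Fix a path $\gamma$, and for $k\in L^2$ define
$$\mathcal J(k):=\int_s^T\Big(2\max_{p\in\mathcal P(t,\gamma_t)}|p-k_t|^2-\frac\beta2\big(r_t^2-|k_t-c_t|^2\big)\Big)dt.$$
This function is continuous on $L^2$.

If $k$ is smooth, integration by parts makes $F_k$ a deterministic functional of the path $X$. Suppose that $X\to\gamma$ uniformly and $\sigma\to0$. By (16) and Lemma II.5,
$$B_k\to\tfrac12\int_s^T\big(r^2-|k-c|^2\big)dt.\tag{18}$$
By Lemma II.5 and the reverse Fatou lemma, it follows that
$$\limsup F_k\le\mathcal J(k).\tag{19}$$

Now put $k^\gamma:=c+(1-1/\beta)d$. For $p\in\mathcal P(t,\gamma_t)$, the projection property gives $\langle p-c,d\rangle\ge|d|^2$. With Lemma V.4, this yields
$$|p-k^\gamma|^2\le r^2-(1-\beta^{-2})|d|^2.\tag{20}$$
Using $\beta^2=\beta+4$, we have
$$2(1-\beta^{-2})-\tfrac\beta2(1-\beta^{-1})^2=\kappa+\tfrac12.$$
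Therefore $\mathcal J(k^\gamma)\le I(\gamma)$. When $n=1$, Remark V.5 shows that (20) is an equality for every $p\in\mathcal P(t,\gamma_t)$, so that $\mathcal J(k^\gamma)=I(\gamma)$.

*Step 2: the upper bound for bounded starting points.* By (13) and a fine time grid, it is enough to bound $\Gamma_\sigma(s)$ for each fixed $s$. By (12), all singular values of $\Phi_T$ are bounded below, so $\|\Phi_T\|\le C\det\Phi_T$. Also by (12), we can fix $N$ so large that events of probability at most $e^{-N/\sigma^2}$ contribute at most $1$ to $\mathbb E\|\Phi_T\|^2$.

Fix $\varepsilon>0$. For each $\gamma$, choose a smooth $k$ with $\mathcal J(k)<\Lambda+\varepsilon$. By (19), there is an open uniform neighborhood $U_\gamma$ of $\gamma$ on which $F_k\le\Lambda+\varepsilon$ for small $\sigma$. Then (17) gives
$$\mathbb E\big[\|\Phi_T\|^21_{\{X\in U_\gamma\}}\big]\le Ce^{(\Lambda+\varepsilon)/\sigma^2}.$$

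Let $|x|\le R$ and $0<\eta\le1$. By Schilder's theorem, for small $\sigma$, the path $\sigma W$ is within $\eta$ of $\{\mathcal S\le N+1\}$ outside an event of probability $e^{-N/\sigma^2}$. When this holds, the drift of $X$ is bounded in terms of $R$ and $N$. So $X$ is within $\eta$ of a closed ball of $H^1$ that does not depend on $\eta$, $\sigma$ or $x$.

That ball is compact for the uniform norm. Cover it by finitely many sets $U_\gamma$, and choose $\eta$ so that they also cover its $\eta$-neighborhood. We obtain
$$\limsup_{\sigma\to0}\sigma^2\log\sup_{|x|\le R}\mathbb E\|\Phi^{s,x}_T\|^2\le\Lambda+\varepsilon.$$

*Step 3: the upper bound for distant starting points.* We have $|\Xi(t,x,w)-\Xi(t,x,0)|\le C\sup|w|$. By the Gaussian tail of $\sup|W|$, there is therefore $R_0$ such that the tilted probability of $\{\sup|\sigma W|>R_0\}$ tends to zero with $\sigma$, uniformly in $(t,x)$.

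For $\sup|w|\le R_0$, the trajectories defining $\Xi(t,x,w)$ and $\Xi(t,x,0)$ stay within a bounded distance of each other. Both go to infinity uniformly as $|x|\to\infty$. Assumption V.2 and Gronwall's lemma then give
$$\sup_{t,\ \sup|w|\le R_0}|\nabla_x\Xi(t,x,w)-\nabla_x\Xi(t,x,0)|\to0\qquad(|x|\to\infty).$$
Hence there is $R_1$ such that $\operatorname{Tr}\operatorname{Cov}(\nu^\sigma_{t,x})\le\varepsilon$ for $|x|\ge R_1$ and small $\sigma$.

If $R$ is large and $|x|>R$, the process $X^{s,x}$ stays outside the ball of radius $R_1$, except with probability at most $e^{-N/\sigma^2}$. By (2), it follows that $\mathbb E\|\Phi^{s,x}_T\|^2\le Ce^{2\varepsilon T/\sigma^2}+1$. Since $\Lambda\ge0$ and $\varepsilon$ is arbitrary, part 1 is proved.

*Step 4: the lower bound.* Let $n=1$. Fix $\gamma$, take $x=\gamma_s$ and $k=k^\gamma$, and put $d\tilde{\mathbb P}=\mathcal E_k\,d\mathbb P$. Since $\beta k=c+(\beta-1)\bar p$, Girsanov's theorem gives a $\tilde{\mathbb P}$-Brownian motion $\tilde W$ such that
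$$d(X-\gamma)=\big[f(X)-f(\gamma)+(\beta-1)(Y-\bar p)\big]dt+\sigma\,d\tilde W.\tag{21}$$
By (3),
$$u^\sigma(t,\gamma)\le u^\sigma(t,X)+\langle Y,\gamma-X\rangle+C|X-\gamma|^2.$$
Adding (5) and using Lemma II.5 gives
$$\langle Y-\bar p,X-\gamma\rangle\le C|X-\gamma|^2+o(1),$$
uniformly as long as $|X-\gamma|\le1$. Itô's formula for $|X-\gamma|^2$ and Gronwall's lemma now show that $\sup|X-\gamma|\to0$ in $\tilde{\mathbb P}$-probability.

It follows that $\int\langle g,d(X-\gamma)\rangle\to0$ in probability for every smooth deterministic $g$. The drift in (21) is bounded by $C(1+|X-\gamma|)$, so this extends by density to $g\in L^2$. Thus (18) holds in probability for $k=k^\gamma$.

Since (20) is an equality on all of $\mathcal P(t,\gamma_t)$, Lemma II.5 and dominated convergence also give the limit of the first term of $F_k$. Therefore $F_k\to I(\gamma)$ in $\tilde{\mathbb P}$-probability. By (17),
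$$\mathbb E|\Phi_T^{s,x}|^2=\tilde{\mathbb E}\exp\big(\sigma^{-2}F_k+O(1)\big)\ge e^{(I(\gamma)-o(1))/\sigma^2}.$$
Taking the supremum over $s$ and $\gamma$ proves part 2. ∎

## VI. The rate of MSA

### A. The exact local rate

The linearization of (7) is $S_\theta:=(1-\theta)I+\theta S$. Let $\rho$ be its norm on $\mathcal H$. Then
$$\rho\ge1-\theta(1-\lambda_+)\ge\lambda_+.\tag{22}$$
The first inequality is an equality whenever $S_\theta$ is positive semidefinite, and in that case $\rho<1$. This happens in two useful cases:

- for all $\theta$ below a threshold independent of $\sigma$, because $\|S\|\le C$;
- for all $\theta\in(0,1]$, if $f$ is affine and $\varphi,\psi$ are concave, by (11).

The remainder in (9) is controlled in $\|\cdot\|_\infty$, whereas $\rho$ is defined on $\mathcal H$. The main point of the next proof is to pass from one norm to the other.

**Theorem VI.1.** Fix $\sigma$ and $\theta$, and put $e^k:=\alpha^k-\alpha^*$ for the iteration (7).

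1. If $\rho<q<1$, there is $L$ such that $\|e^k\|_\infty\le Lq^k\|e^0\|_\infty$ for all $k$, whenever $\|e^0\|_\infty$ is small enough.
2. If $0<q<\rho<1$, there are initial guesses, with $\|e^0\|_\infty$ arbitrarily small, such that $\inf_kq^{-k}\|e^k\|_{\mathcal A}>0$.
3. Whatever the value of $\rho$, suppose that $\|e^k\|_{\mathcal A}\le Lq^k\|e^0\|_\infty$ for all $k$ and all sufficiently small $\|e^0\|_\infty$. Then $q\ge\rho$. In particular, every contraction constant of MSA for $\|\cdot\|_{\mathcal A}$ is at least $\lambda_+$.

**Proof.** Constants $L$ may depend on $\sigma$, $\theta$ and $q$. We first show that, for every $q>\rho$,
$$\|S_\theta^kv\|_\infty\le Lq^k\|v\|_\infty.\tag{23}$$
Take $\|v\|_\infty\le1$, and put $v^k:=S_\theta^kv$ and $N_k(t):=(\mathbb E_t\int_t^T|v^k_s|^2ds)^{1/2}$.

The operator $1_{[t,T]}S_\theta1_{[t,T]}$ has norm at most $\rho$. On processes vanishing before $t$, it commutes with multiplication by indicators of events in $\mathcal F_t$. It therefore obeys the same norm bound conditionally on $\mathcal F_t$. Splitting $v^k$ at time $t$ and using (8), we get
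$$N_{k+1}(t)\le\rho N_k(t)+C\int_0^t|v^k_s|\,ds,$$
$$|v^{k+1}_t|\le(1-\theta)|v^k_t|+CN_k(t)+C\int_0^t|v^k_s|\,ds.$$

Let $M_j(t):=\max_{k\le j}q^{-k}|v^k_t|$. The first inequality gives, for $k\le j$,
$$q^{-k}N_k(t)\le\sqrt T+\frac C{q-\rho}\int_0^tM_j(s)\,ds.$$
Since $1-\theta\le\rho<q$, the second inequality then gives $M_j(t)\le L(1+\int_0^tM_j\,ds)$, with $L$ independent of $j$. Gronwall's lemma proves (23).

For part 1, choose $q_1\in(\rho,q)$. By (23), $\sup_kq_1^{-k}\|S_\theta^kv\|_\infty$ is a norm equivalent to $\|v\|_\infty$, and $S_\theta$ has norm at most $q_1$ for it. By (9), in a small ball of this norm, one step of (7) multiplies the error by at most $q$.

For part 2, we may increase $q$ so that $\rho^2<q<\rho$. Choose $q_2>\rho$ with $q_2^2<q$. Let $\Pi\ne0$ be the spectral projection of $S_\theta$ onto $\{|\lambda|\ge q\}$. By density, there is a bounded $v$ with $\Pi v\ne0$. By splitting $v$ into positive and negative parts, we may assume that its coordinates are nonnegative.

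Take $e^0=\varepsilon v$. By (9) and part 1, $e^{j+1}=S_\theta e^j+R^j$ with $\|R^j\|_{\mathcal H}\le L\varepsilon^2q_2^{2j}$. On the range of $\Pi$, the operator $S_\theta$ has an inverse of norm at most $1/q$. Hence
$$q^{-k}\|e^k\|_{\mathcal H}\ge\|S_\theta^{-k}\Pi e^k\|_{\mathcal H}\ge\varepsilon\|\Pi v\|_{\mathcal H}-L\varepsilon^2\sum_{j\ge0}q^{-j-1}q_2^{2j}.$$
The right side is positive for small $\varepsilon$.

For part 3, take $e^0=\varepsilon v$ and let $\varepsilon\to0$. This gives $\|S^k_\theta v\|_{\mathcal H}\le L\sqrt T\,q^k\|v\|_\infty$ for all bounded $v$. By the spectral theorem and density, the spectrum of $S_\theta$ lies in $[-q,q]$. ∎

### B. The small noise limit

**Theorem VI.2.** Under Assumption II.3, the following statements hold for every initial state $x_0$.

1. If the noiseless problem has a simple shock, there are $c,C>0$ such that, for all small $\sigma$,
$$e^{-C/\sigma^2}\le1-\lambda_+\le e^{-c/\sigma^2}.$$
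2. If $n=1$ and Assumption V.2 holds, then
$$\lim_{\sigma\to0}\sigma^2\log\frac1{1-\lambda_+}=\Lambda.$$
Moreover, $\Lambda>0$ if and only if there is a shock at some time in $(0,T)$.
3. In the setting of part 2, suppose that all shocks lie on the graph of a Lipschitz curve $\chi:[0,t_1]\to\mathbb R$, and that $(t,\chi_t)$ is a shock for every $t<t_1$. Then
$$\Lambda=\frac{7-\sqrt{17}}{16}\int_0^{t_1}\big(\operatorname{diam}\mathcal P(t,\chi_t)\big)^2dt.$$

**Proof.** Part 1 and the limit in part 2 follow from Theorems IV.1, V.1 and V.3.

In part 3, Remark V.5 bounds every $I(\gamma)$ by the stated integral. Equality holds for the path that follows $\chi$ until $t_1$ and then follows an optimal trajectory. The same remark gives $\Lambda=0$ when there is no shock at a positive time.

It remains to prove that a shock $(s,\bar x)$ with $s>0$ implies $\Lambda>0$. By dynamic programming and the smoothness of optimal trajectories, an optimal trajectory has a unique optimal continuation at each time after its start. So distinct optimal trajectories do not cross, and none that starts before time $s$ passes through $(s,\bar x)$.

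For $t<s$, let $L_t$ be the set of points from which some optimal trajectory ends up below $\bar x$ at time $s$. Define $R_t$ in the same way with "above". These sets are closed and nonempty, and they cover $\mathbb R$. Since trajectories do not cross, every point of $L_t$ is at most every point of $R_t$. The two sets therefore share exactly one point $\gamma_t$, and $(t,\gamma_t)$ is a shock.

For $t<t'<s$, the point $\gamma_{t'}$ lies between two optimal trajectories issued from $(t,\gamma_t)$, and these trajectories enclose $\bar x$ at time $s$. Hence $\gamma$ is Lipschitz and tends to $\bar x$ at time $s$. Continue it by an optimal trajectory. By Remark V.5, $I(\gamma)>0$. ∎

For $n\ge2$, Theorem V.3 gives only an upper bound on the exponent, and we do not determine its exact value.

Because the spectrum is an interval, the slowdown cannot be removed by eliminating a few slow directions.

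**Corollary VI.3.** Consider a scheme in which $\alpha^{j+1}$ is an affine combination of the controls $\alpha^i$ and $\operatorname{MSA}(\alpha^i)$, $i\le j$. The real coefficients may depend on $j$, on $\sigma$ and on the data, but not on the initial guess. Suppose that
$$\|\alpha^k-\alpha^*\|_{\mathcal H}\le\tfrac12\|\alpha^0-\alpha^*\|_{\mathcal H}$$
for all $\alpha^0$ in a $\|\cdot\|_\infty$-neighborhood of $\alpha^*$. Then
$$k\ge\frac{\log2}2\sqrt{\frac{\lambda_+}{1-\lambda_+}}.$$
In particular, if there is a simple shock, then $k\ge e^{c/\sigma^2}$ for some $c>0$ and all small $\sigma$.

**Proof.** We may assume that $\lambda_+>0$. By (9), the derivative of $\alpha^0\mapsto\alpha^k$ at $\alpha^*$ is $p(S)$, where $p$ has degree at most $k$ and $p(1)=1$. The hypothesis gives $\|p(S)\|\le1/2$. By Theorem III.2, $|2p|\le1$ on $[0,\lambda_+]$. Mapping this interval onto $[-1,1]$ and applying Theorem II.2 gives
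$$2\le\exp\Big(2k\sqrt{(1-\lambda_+)/\lambda_+}\Big).$$
The last claim follows from Theorem VI.2. ∎

### C. One step without noise, exponentially slow with noise

Let $n=1$, $\varphi=0$ and $f(x)=-\mu x$ with $\mu>0$. Put $\ell(\tau):=\int_0^\tau e^{-2\mu r}dr$ and fix $0<\delta<\ell(T)$. Take $\psi'=-g$, where $g$ is smooth, odd, nondecreasing, concave on $[0,\infty)$, and equal to $1$ on $[\delta,\infty)$.

The standing assumptions of [1] hold, although its smallness condition does not. We have $A=[-2,2]$ and
$$\operatorname{MSA}(\alpha)_t=e^{-\mu(T-t)}\,\mathbb E_t\,g(X_T).\tag{24}$$
Let $m(\ell)$ be the largest solution of $m=g(\ell m)$.

**Theorem VI.4.** Let $x_0\ge e^{\mu T}(\delta+2T)$. For $\sigma=0$, MSA reaches the optimal control in one step from every initial guess. For $\sigma>0$, its exact local rate $\rho$ satisfies, as $\sigma\to0$,
$$\rho=1-\exp\Big(-\frac{\Lambda+o(1)}{\sigma^2}\Big),\qquad\Lambda=\frac{7-\sqrt{17}}4\int_0^{\ell(T)}m(\ell)^2\,d\ell>0.$$
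From the constant initial guess $\alpha^0\equiv2$, we have $\liminf_k\|\alpha^k-\alpha^*\|_{\mathcal A}^{1/k}\ge\rho$.

**Proof.** Without noise, every admissible control gives $X_T\ge\delta$. So (24) is a constant map, and its value is the optimal control by Pontryagin's principle. With noise, $\rho=\lambda_+$, because $f$ is affine and $\psi$ is concave.

We now locate the shocks. Put $\tau=T-t$. From $(t,x)$, the optimal endpoints minimize
$$y\mapsto\frac{(y-e^{-\mu\tau}x)^2}{2\ell(\tau)}+\psi(y).$$
If $x>0$, a minimizer is nonnegative because $\psi$ is even, and it solves $y=e^{-\mu\tau}x+\ell(\tau)g(y)$. By concavity, this equation has only one nonnegative solution. The case $x<0$ is symmetric.

At $x=0$, the minimizer is unique if $\ell(\tau)g'(0)<1$, and then $m(\ell(\tau))=0$. If $\ell(\tau)g'(0)>1$, there are two minimizers, and
$$\mathcal P(t,0)=\{\pm e^{-\mu\tau}m(\ell(\tau))\}.$$
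Theorem VI.2 and the substitution $d\ell=e^{-2\mu\tau}d\tau$ give the formula for $\Lambda$. It is positive because $m(\ell)=1$ for $\ell\ge\delta$.

Finally, the map (24) preserves order. Given $0<q<\rho$, take the nonnegative perturbation $\varepsilon v$ from the proof of part 2 of Theorem VI.1. Since $2\ge\alpha^*+\varepsilon v\ge\alpha^*$, we have
$$\alpha^k-\alpha^*\ge\operatorname{MSA}^k(\alpha^*+\varepsilon v)-\alpha^*\ge0.$$
The lower limit is therefore at least $q$. Letting $q\uparrow\rho$ completes the proof. ∎
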